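\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\eps{\varepsilon}
\def\E{\mathbb E}
\def\R{\mathbb R}

\begin{document}

\title{Sharing the defense of a currency peg among several central banks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neuman, Schied, Weng, and Xue studied a central bank that keeps an exchange rate inside a band through its price impact. They showed that its value function solves a singular boundary value problem and blows up logarithmically at the barriers. We extend their theorem to $N$ non-cooperating banks that are bound by the same band. For every bounded continuous trend, the stationary Markov equilibria with finite costs correspond exactly to those classical solutions of a Hamilton--Jacobi--Bellman system that are bounded below and whose sum blows up at the boundary. We determine the boundary behavior of all of them. Each barrier is defended by some number $k\ge1$ of banks, whose logarithmic constants are the one-bank constants divided by $2k-1$, while the costs of the other banks stay bounded there. We construct equilibria with any prescribed burden sharing at the barriers, provided that the same banks defend both barriers or that the trend is $C^1$ with slope below all discount rates. In particular, there is a continuum of equilibria whenever $N\ge2$. For a common discount rate, equal sharing is the only equilibrium with minimal total normalized cost, and this cost is $N^2/(2N-1)$ times the cooperative optimum.
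\end{abstract}

\noindent\textbf{Key words.} Currency target zone, price impact, stochastic differential game, state constraint, Hamilton--Jacobi--Bellman system with infinite boundary conditions, free riding

\noindent\textbf{MSC subject classifications.} 91A15, 93E20, 34B16, 91G80

\section{Introduction}

A currency peg is often the responsibility of more than one central bank. In the original European Exchange Rate Mechanism, both banks concerned were obliged to intervene when a bilateral rate reached its margin. Its successor, ERM~II, likewise provides for interventions at the margins by the European Central Bank and by the national central bank. Under such an arrangement, each bank would prefer that its partners do the trading and carry the resulting inventory.

The case of one bank was solved by Neuman, Schied, Weng, and Xue \cite{NSWX}. In their model, the bank steers a diffusive exchange rate through linear permanent price impact, and it pays for inventory and for quadratic slippage. Their main result, Theorem~2.2, identifies the value function with the unique classical solution of a Hamilton--Jacobi--Bellman (HJB) equation with infinite boundary values, and it gives the optimal strategy in feedback form. It also shows that the value at distance $\eps$ from a barrier is asymptotic to $(2\sigma^2\eta/\gamma^2)\log(1/\eps)$, where $\sigma$ is the volatility, $\gamma$ the impact coefficient, and $\eta$ the slippage coefficient.

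The purpose of this note is to extend that theorem to any number $N$ of banks, each with its own impact, cost, and discount parameters. The HJB equation then becomes a system that is coupled quadratically through the first derivatives. For every bounded continuous trend, we show that the corresponding singular boundary value problem describes exactly the stationary Markov equilibria with finite costs. No symmetry or smoothness of the equilibrium is assumed. We also find all possible blow-up rates. Each barrier is defended by a nonempty coalition, and if this coalition has $k$ members, then the cost of member $i$ is
\[
\frac1{2k-1}\cdot\frac{2\sigma^2\eta_i}{\gamma_i^2}\,\log\frac1\eps+\text{constant}+o(1).
\]
The remaining banks have bounded costs near that barrier. To leading order, all members generate the same price impact, however different their trading costs may be.

The constant terms define a vector of burden shares at each barrier. We prove that these two vectors can be prescribed freely if they have the same support. If the trend is $C^1$ with slope below all discount rates, for instance constant, then no restriction on the supports is needed. Finally, when the banks have a common discount rate, we identify the cheapest equilibrium and compute its cost.

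The proofs rest on one observation: the exponentials of the normalized value functions are convex in the natural scale of the equilibrium exchange rate. This gives the classification. For existence, the main difficulty is that banks can trade against each other, so that the quadratic terms of the system have no fixed sign. We obtain interior estimates by bounding the total amount of such opposing trades.

Let us describe the related literature. State constraints for one controller of a nondegenerate diffusion were studied by Day \cite{Day} and by Lasry and Lions \cite{LL}, on whose work \cite{NSWX} is based. Gradient asymptotics are given in \cite{PV}, and more general diffusion matrices are treated in \cite{AT}. Recently, De Angelis and Ekstr\"om \cite{DE} solved finite-horizon problems with quadratic costs in nonsmooth space-time domains. Lise and Touzi \cite{LT} proved existence, uniqueness, blow-up estimates, and a verification theorem for path-dependent constraints. All of these papers concern one controller and a scalar equation. In the state-constrained mean field game of \cite{Sardarli}, each agent controls a state of its own, and there is again a single HJB equation. Bellman systems for $N$ players with finite boundary data are treated in \cite{BF}. The one-dimensional models of a race in \cite{Cao} and of a team project in \cite{Georgiadis} also have finite boundary data. The factor $2k-1$ is familiar from symmetric equilibria of team games with quadratic costs, as in \cite{Georgiadis}; here it is shown to govern the boundary behavior of every equilibrium. That shared constraints lead to families of equilibria goes back, for static games, to Rosen \cite{Rosen}. An impulse control game between two countries with different exchange rate targets appears in \cite{ABCCV}, and the interaction of several central banks is proposed for further study, in a singular control setting, in \cite[Section~5]{FV}. We are not aware of an earlier classification or existence theory for $N$-player HJB systems with infinite boundary values.

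\section{Model setup and main result}

Let $D=(\beta_-,\beta_+)$ be a bounded interval, and let $B$ be a standard Brownian motion with its augmented filtration. If bank $i\in\{1,\dots,N\}$ buys foreign currency at the rate $u_i(t)$, the exchange rate evolves as
\begin{equation}\label{rate}
X(t)=x+\sigma B(t)+\int_0^tb(X(r))\,dr+\sum_{i=1}^N\gamma_i\int_0^tu_i(r)\,dr,\qquad x\in D.
\end{equation}
Here $\sigma>0$ and $\gamma_i>0$. The trend $b:D\to\R$ is assumed throughout to be bounded and continuous. The cost to bank $i$ of trading at the rate $u$ is
\[
J_i(u)=\E\bigg[\int_0^\infty e^{-\lambda_it}\big(a_iu(t)+\eta_iu(t)^2\big)\,dt\bigg],
\]
where $a_i\in\R$ weighs inventory, $\eta_i>0$ measures slippage, and $\lambda_i>0$ is a discount rate, which may include the intensity of an exponential planning horizon. The model of \cite{NSWX} is the case $N=1$, $a_1=1$.

A \emph{profile} is a vector $\widehat u=(\widehat u_1,\dots,\widehat u_N)$ of locally bounded Borel functions on $D$. A one-dimensional equation with additive noise and bounded measurable drift has a unique strong solution \cite{Zvonkin}. By localization, \eqref{rate} with $u_i=\widehat u_i(X)$ therefore defines a strong Markov process $X^x$ up to its exit time from $D$. Profiles that agree almost everywhere give the same process, and we identify them.

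A \emph{deviation} of bank $i$ at $x$ is a pair $(u,Y)$ with the following properties. The process $u$ is progressively measurable with $\int_0^tu(r)^2\,dr<\infty$ a.s.\ for all $t$. The process $Y$ is adapted, stays in $D$ at all times, and solves \eqref{rate} with $u_i=u$ and $u_j=\widehat u_j(Y)$ for $j\ne i$. Thus the band is binding for every bank.

\begin{definition}
A profile $\widehat u$ is an \emph{equilibrium} if, for all $x\in D$ and all $i$, the process $X^x$ a.s.\ never leaves $D$, the cost $J_i(\widehat u_i(X^x))$ is finite, and $J_i(\widehat u_i(X^x))\le J_i(u)$ for every deviation $(u,Y)$ of bank $i$ at $x$.
\end{definition}

Dynamic programming suggests that the equilibrium costs $V=(V_1,\dots,V_N)$ solve the system
\begin{equation}\label{HJB}
\frac{\sigma^2}2V_i''+\Big(b+\sum_{j\ne i}\gamma_j\widehat u_j\Big)V_i'-\lambda_iV_i-\frac{(\gamma_iV_i'+a_i)^2}{4\eta_i}=0\quad\text{in }D,\qquad i=1,\dots,N,
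\end{equation}
in which
\begin{equation}\label{feedback}
\widehat u_j=-\frac{\gamma_jV_j'+a_j}{2\eta_j}.
\end{equation}
Since a bank may leave a barrier to its partners, we cannot expect every $V_i$ to blow up. The appropriate boundary condition turns out to be
\begin{equation}\label{BC}
\inf_DV_i>-\infty\ \text{ for all }i,\qquad\sum_{i=1}^NV_i(x)\longrightarrow+\infty\ \text{ as }x\to\partial D.
\end{equation}

Without the band, bank $i$ would trade at the constant rate $-a_i/(2\eta_i)$, at the cost $-a_i^2/(4\eta_i\lambda_i)$. We measure rates and costs from this benchmark. Put
\[
\kappa_i=\frac{2\sigma^2\eta_i}{\gamma_i^2},\qquad\ell_i=\frac{2\lambda_i}{\sigma^2},\qquad\mu_0=\frac1{\sigma^2}\Big(b-\sum_{j=1}^N\frac{\gamma_ja_j}{2\eta_j}\Big),
\]
and define the \emph{normalized} rates and costs by
\begin{equation}\label{norm}
\nu_i=\frac{\gamma_i}{\sigma^2}\Big(u_i+\frac{a_i}{2\eta_i}\Big),\qquad W_i=\frac1{\kappa_i}\Big(V_i+\frac{a_i^2}{4\eta_i\lambda_i}\Big).
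\end{equation}
The \emph{shares} at the two barriers are
\begin{equation}\label{shares}
\alpha_i^\pm=\lim_{x\to\beta_\pm}\frac{e^{W_i(x)}}{\sum_je^{W_j(x)}}.
\end{equation}
When these limits exist, $\alpha^-$ and $\alpha^+$ belong to the simplex $\Delta$ of probability vectors in $\R^N$. For two banks with positive shares, $\log(\alpha_i^\pm/\alpha_j^\pm)$ is the limit of the cost difference $W_i-W_j$. Our main result is the following.

\begin{theorem}\label{main}
Let $N\ge1$, and let $b$ be bounded and continuous.
\begin{enumerate}[\rm(a)]
\item A profile $\widehat u$ is an equilibrium if and only if it is given by \eqref{feedback} for a classical solution $V$ of \eqref{HJB}, \eqref{BC}. In this case, $V_i(x)=J_i(\widehat u_i(X^x))$ for all $i$ and $x$.

\item For every such solution, the shares \eqref{shares} exist. Let $K_\pm$ be the support of $\alpha^\pm$ and $k_\pm=|K_\pm|$. For $i\in K_\pm$,
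\[
\lim_{\eps\downarrow0}\Big(V_i(\beta_\pm\mp\eps)+\frac{\kappa_i}{2k_\pm-1}\log\eps\Big)\ \text{exists in }\R,\qquad
\lim_{\eps\downarrow0}\eps\,\gamma_i\widehat u_i(\beta_\pm\mp\eps)=\mp\frac{\sigma^2}{2k_\pm-1}.
\]
For $i\notin K_\pm$, the function $V_i$ has a finite limit at $\beta_\pm$, and $V_i'(\beta_\pm\mp\eps)=O(\eps)$. The equilibrium exchange rate has a stationary density, whose value at $\beta_\pm\mp\eps$ is asymptotic to a positive multiple of $\eps^{2k_\pm/(2k_\pm-1)}$.

\item Let $\alpha^-,\alpha^+\in\Delta$. There is an equilibrium with these shares if one of the following conditions holds:
\begin{itemize}
\item[\rm(S)] $\alpha^-$ and $\alpha^+$ have the same support;
\item[\rm(T)] $b\in C^1(D)$ and $b'(x)<\min_i\lambda_i$ for all $x\in D$.
\end{itemize}

\item Suppose that $\lambda_i=\lambda$ for all $i$. There is a unique classical solution $W^*$ of
\begin{equation}\label{single}
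w''+2\mu_0w'-(w')^2=\frac{2\lambda}{\sigma^2}\,w\ \text{ in }D,\qquad w(x)\to+\infty\ \text{ as }x\to\partial D.
\end{equation}
For each set $K$ of $k\ge1$ banks, there is exactly one equilibrium for which both $\alpha^-$ and $\alpha^+$ are uniform on $K$. It is given by $W_i=W^*/(2k-1)$ for $i\in K$ and $W_i=0$ otherwise. Moreover, every equilibrium satisfies
\begin{equation}\label{welfare}
\sum_{i=1}^NW_i(x)\ge\frac N{2N-1}\,W^*(x),\qquad x\in D,
\end{equation}
and equality holds at some $x$ if and only if $W_i=W^*/(2N-1)$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (c) and (d), the equilibrium is unique if and only if $N=1$. The pairs of shares that occur in equilibrium always include the relative interior of the $(2N-2)$-dimensional set $\Delta\times\Delta$, and under (T) they are all of $\Delta\times\Delta$. Two questions are left open. We do not know whether (c) holds when both (S) and (T) fail. Apart from the cases in (d), we also do not know whether the shares determine the equilibrium.
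\end{remark}

The proof of Theorem~\ref{main} uses the following transformation. For one controller, it is customary to pass to $e^{-W}$; see, e.g., \cite{Day,DE}. We use the opposite sign, together with a change of variable that depends on the solution.

\begin{proposition}\label{trafo}
Fix $x_0\in D$. For $V\in C^2(D)^N$, define $W$ by \eqref{norm} and put
\[
\psi_i=e^{W_i},\quad\mu=\mu_0-\sum_jW_j',\quad m_0(x)=\exp\Big(2\int_{x_0}^x\mu_0(y)\,dy\Big),\quad m=\frac{m_0}{\prod_j\psi_j^2},\quad s(x)=\int_{x_0}^x\frac{dy}{m(y)}.
\]
Then \eqref{HJB} is equivalent to each of the systems
\begin{align}
W_i''+2\mu W_i'+(W_i')^2&=\ell_iW_i,\label{Weq}\\
(m\psi_i')'&=\ell_i\,m\,\psi_i\log\psi_i,\label{psieq}\\
\ddot\psi_i&=\ell_i\,m^2\,\psi_i\log\psi_i,\label{seq}
\end{align}
where a dot denotes the derivative with respect to $s$, so that $\dot x=m$ and $\dot\psi_i=m\psi_i'$.
\end{proposition}

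Under the feedback \eqref{feedback}, the exchange rate has drift $\sigma^2\mu$. Hence $s$ is its scale function, and $m$ is proportional to the density of its speed measure.

\section{Examples}

\begin{example}[One bank]
For $N=1$, the simplex is a point and $k_\pm=1$. Theorem~\ref{main} then gives a unique classical solution, the blow-up constant $2\sigma^2\eta_1/\gamma_1^2$, and the optimality of the feedback strategy. For $a_1=1$, these are the assertions of \cite[Theorem~2.2]{NSWX}, where $b$ is assumed to be Lipschitz continuous and $C^2$.
\end{example}

\begin{example}[A bilateral peg]
Near a barrier with $k$ defenders, the drift of the exchange rate points inward and has size asymptotic to $\sigma^2k/((2k-1)\eps)$. This is the drift of $\sigma$ times a Bessel process of dimension
\[
2+\frac1{2k-1}=3,\ \frac73,\ \frac{11}5,\ \dots
\]
A Bessel process hits zero when its dimension is less than $2$. Additional defenders thus weaken the defense and move it toward this threshold.

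Now let $N=2$ and let $b$ be constant. Then every point $(\alpha_1^-,\alpha_1^+)$ of the unit square occurs in equilibrium. In the interior of the square, both banks defend both barriers. Each of them generates asymptotically one third of the price impact of a sole defender, and the stationary density vanishes like $\eps^{4/3}$ instead of $\eps^2$. At the corners $(1,1)$ and $(0,0)$, one bank maintains the band alone. At the other two corners, each bank defends one barrier.
\end{example}

\begin{example}[The cost of not cooperating]
Let $\lambda_i=\lambda$ for all $i$. The exchange rate depends on the normalized rates only through their sum, and the normalized costs are quadratic in them; see \eqref{cost} below. Banks that jointly minimize their total normalized cost therefore split the optimal one-bank rate equally and pay $W^*/N$ in total. By \eqref{welfare}, the best equilibrium is more expensive by exactly the factor $N^2/(2N-1)$, whatever the trend and the band. In particular, the cooperative cost is the fraction $1/N$ of $W^*$, whereas no equilibrium brings the total cost down to $W^*/2$.
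\end{example}

\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the same symbol for a function of $x$ and for the corresponding function of $s$. Since $\mu_0$ is bounded, $m_0$ extends to a positive continuous function on $\overline D$. The reflection $x\mapsto-x$ preserves the form of \eqref{Weq}, so it is usually enough to consider one of the barriers.

\begin{proof}[Proof of Proposition~\ref{trafo}]
In terms of the normalized rates, the drift in \eqref{rate} is $\sigma^2(\mu_0+\sum_j\nu_j)$. Completing the square gives
\[
a_iu_i+\eta_iu_i^2=\frac{\kappa_i\sigma^2}2\nu_i^2-\frac{a_i^2}{4\eta_i},
\]
and therefore
\begin{equation}\label{cost}
\frac1{\kappa_i}\Big(J_i(u_i)+\frac{a_i^2}{4\eta_i\lambda_i}\Big)=\frac{\sigma^2}2\,\E\bigg[\int_0^\infty e^{-\lambda_it}\nu_i(t)^2\,dt\bigg]=:\mathcal J_i(\nu_i).
\end{equation}
The feedback \eqref{feedback} corresponds to $\nu_i=-W_i'$, and it satisfies $\gamma_i\widehat u_iV_i'+a_i\widehat u_i+\eta_i\widehat u_i^2=-(\gamma_iV_i'+a_i)^2/(4\eta_i)$. Hence \eqref{HJB} reads
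\[
\frac{\sigma^2}2V_i''+\sigma^2\mu V_i'+a_i\widehat u_i+\eta_i\widehat u_i^2-\lambda_iV_i=0.
\]
Division by $\kappa_i\sigma^2/2$ yields \eqref{Weq}. Since $m'=2\mu m$, multiplying \eqref{Weq} by $m\psi_i$ gives \eqref{psieq}. A further multiplication by $m$ gives \eqref{seq}.
\end{proof}

The first lemma contains the classification of the boundary behavior.

\begin{lemma}\label{structure}
Let $W$ be a classical solution of \eqref{Weq} on $D$ whose components are bounded below. The following are equivalent:
\begin{enumerate}[\rm(i)]
\item $\sum_iW_i(x)\to+\infty$ as $x\to\partial D$;
\item $s(D)=\R$;
\item from every starting point, the diffusion with drift $\sigma^2\mu$ and volatility $\sigma$ a.s.\ never leaves $D$.
\end{enumerate}
In this case, $W_i\ge0$ and the assertions of Theorem~\ref{main}(b) hold. Moreover, the limits $A_i^\pm=\pm\lim_{x\to\beta_\pm}m(x)\psi_i'(x)$ exist in $[0,\infty)$, we have $\sum_jA_j^\pm>0$, and $\alpha_i^\pm=A_i^\pm/\sum_jA_j^\pm$.
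\end{lemma}

\begin{proof}
Put $F_i=m\psi_i'=\dot\psi_i$. All $\psi_j$ are bounded away from zero, so $m\le C\psi_i^{-2}$. By \eqref{psieq},
\begin{equation}\label{flux}
|F_i'|\le C\psi_i^{-1}|\log\psi_i|\le C.
\end{equation}
Hence $F_i$ is bounded, and the limits $A_i^\pm$ exist in $\R$.

Suppose that $s$ is bounded above. Since the $\dot\psi_i$ are bounded, all $\psi_i$ are bounded on $[x_0,\beta_+)$, and (i) fails. Also $1/m$ is bounded there, and so are $W_i'=F_i/(m\psi_i)$ and $\mu$. By Girsanov's theorem, the diffusion started in $(x_0,\beta_+)$ reaches $\beta_+$ with positive probability, and (iii) fails. The same applies at $\beta_-$. Thus each of (i) and (iii) implies (ii).

Assume now (ii). A diffusion whose scale function is unbounded at both ends does not leave its state space \cite[Proposition~5.5.22]{KS}, which gives (iii). By \eqref{seq}, $\ddot\psi_i<0$ wherever $\psi_i<1$. Therefore $(1-\psi_i)^+$ is a bounded convex function of $s\in\R$, and hence constant. A positive constant would contradict $\ddot\psi_i<0$. So $\psi_i\ge1$, and $\psi_i$ is convex in $s$. As $\psi_i$ is bounded below on $\R$, we also have $A_i^\pm\ge0$.

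Let $K=\{i:A_i^+>0\}$ and $k=|K|$, and let $s\to+\infty$. For $i\in K$, we have $\psi_i\sim A_i^+s$. For $i\notin K$, convexity gives $\dot\psi_i\le0$, so $\psi_i$ has a limit in $[1,\infty)$. It follows that $m\sim c_*s^{-2k}$ for some $c_*>0$. Since $\int_0^\infty m\,ds=\beta_+-x_0$ is finite, we must have $k\ge1$. This proves (i) at $\beta_+$, the formula for $\alpha^+$, and $K=K_+$. Furthermore,
\[
\eps:=\beta_+-x=\int_s^\infty m(y)\,dy\sim\frac{c_*s^{1-2k}}{2k-1}\sim\frac{sm}{2k-1}.
\]
Thus $s$ and $m$ are asymptotic to positive multiples of $\eps^{-1/(2k-1)}$ and $\eps^{2k/(2k-1)}$, respectively. For $i\in K$, we conclude that $W_i+(2k-1)^{-1}\log\eps$ converges and that
\[
\eps W_i'=\frac{\eps F_i}{m\psi_i}\longrightarrow\frac1{2k-1}.
\]
For $i\notin K$, equation \eqref{psieq} gives $|F_i(x)|\le C\int_x^{\beta_+}m(y)\,dy\le C\eps\,m(x)$, and so $W_i'=O(\eps)$. The same arguments apply at $\beta_-$, and \eqref{norm} translates the results into the assertions on $V_i$ and $\widehat u_i$. Finally, the diffusion is recurrent by (ii), and its speed measure is finite. Its stationary density is therefore proportional to $m$.
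\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a) and (b)]
Part (b) is contained in Lemma~\ref{structure}. For (a), consider a profile with normalized feedbacks $\widehat\nu_j$, fix a bank $i$, and define
\[
H_if=f''+2\Big(\mu_0+\sum_{j\ne i}\widehat\nu_j\Big)f'-(f')^2-\ell_if
\]
for $f\in C^1(D)$ with locally Lipschitz derivative. Let $Y$ be the exchange rate started at $x$ when bank $i$ uses the normalized rate $\nu$ and the other banks use their feedbacks. Let $\tau$ be the exit time of $Y$ from an open interval $I$ with $x\in I$ and $\overline I\subset D$. Suppose that $\E\int_0^\tau e^{-\lambda_it}\nu^2\,dt<\infty$. It\^o's formula is valid for such $f$, by the It\^o--Tanaka and occupation time formulas. It gives
\begin{equation}\label{ito}
f(x)=\E\big[e^{-\lambda_i\tau}f(Y(\tau))\big]+\frac{\sigma^2}2\,\E\bigg[\int_0^\tau e^{-\lambda_it}\Big(\nu^2-\big(\nu+f'(Y)\big)^2-H_if(Y)\Big)\,dt\bigg],
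\end{equation}
where $e^{-\lambda_i\tau}f(Y(\tau))=0$ on $\{\tau=\infty\}$.

\emph{Solutions give equilibria.} Let $V$ solve \eqref{HJB}, \eqref{BC}, and let $\widehat\nu_j=-W_j'$. Then \eqref{Weq} says that $H_iW_i=0$. By Lemma~\ref{structure}, $W_i\ge0$ and $X^x$ stays in $D$. Taking $f=W_i$ and $Y=X^x$ in \eqref{ito} and letting $I\uparrow D$, we get
\[
\mathcal J_i(\widehat\nu_i(X^x))\le W_i(x).
\]
It remains to prove that $W_i(x)\le\mathcal J_i(\nu)$ for every deviation with finite cost. These deviations include $\widehat\nu_i(X^x)$ itself.

As in the comparison argument of \cite{LL}, we multiply $W_i$ by a factor smaller than one. We also truncate it. For $\delta\in(0,1/2)$ and $L>0$, define a bounded function $G$ on $[0,\infty)$ by
\[
G(0)=0,\qquad G'(w)=(1-2\delta)e^{-\delta(w-L)^+}.
\]
Then $G'-(G')^2+G''\ge\delta G'$. Since $H_iW_i=0$, the function $f=G(W_i)$ satisfies, almost everywhere,
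\[
H_if\ge\delta\,G'(W_i)(W_i')^2+\ell_i\big(W_iG'(W_i)-G(W_i)\big).
\]
On $\{W_i\le L\}$, the last term vanishes. For large $L$, the set $\{W_i>L\}$ lies in a small neighborhood of those barriers $\beta_\pm$ for which $i\in K_\pm$. There, part (b) gives $|W_i'|\ge c/\eps$ and $e^{W_i}\le C/\eps$. Using $G'(w)\ge(1-2\delta)e^{-w}$ and $G(w)\le w$, we find that on this set
\[
H_if\ge c\,\delta(1-2\delta)e^{W_i}-\ell_iW_i,
\]
with $c$ independent of $L$. Hence $H_if\ge0$ a.e.\ in $D$ for all large $L$. As $I\uparrow D$, we have $\tau\uparrow\infty$, because $Y$ stays in $D$. Since $f$ is bounded, \eqref{ito} yields $G(W_i(x))\le\mathcal J_i(\nu)$. Now let $L\uparrow\infty$ and then $\delta\downarrow0$.

\emph{Equilibria give solutions.} Let $\widehat\nu$ be the normalized feedbacks of an equilibrium, and put $W_i(x)=\mathcal J_i(\widehat\nu_i(X^x))\in[0,\infty)$. On an interval $I$ as above, consider the linear problem
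\[
f''+2\Big(\mu_0+\sum_j\widehat\nu_j\Big)f'-\ell_if=-\widehat\nu_i^2\ \text{ a.e.\ in }I,\qquad f=W_i\ \text{ on }\partial I.
\]
Its coefficients are bounded and $\ell_i>0$, so it has a unique solution with Lipschitz derivative. It\^o's formula and the strong Markov property show that $f=W_i$ on $I$. Thus $W_i'$ is locally Lipschitz on $D$, and the equation can be written as
\[
H_iW_i=-(\widehat\nu_i+W_i')^2\quad\text{a.e.}
\]
Let bank $i$ deviate by using the feedback $-W_i'$ until $\tau$ and $\widehat\nu_i$ afterwards. By \eqref{ito} and the strong Markov property, its normalized cost is then
\[
W_i(x)-\frac{\sigma^2}2\,\E\bigg[\int_0^\tau e^{-\lambda_it}(\widehat\nu_i+W_i')^2(Y(t))\,dt\bigg].
\]
In equilibrium, this expectation must vanish. Before $\tau$, the process $Y$ has bounded drift. By Girsanov's theorem, it therefore spends positive expected time in every subset of $I$ of positive Lebesgue measure. Hence $\widehat\nu_i=-W_i'$ a.e., for every $i$. It follows that \eqref{Weq} holds a.e., so each $W_i''$ agrees a.e.\ with a continuous function, and $W$ is a classical solution. Condition (iii) of Lemma~\ref{structure} holds by the definition of an equilibrium, and the lemma gives \eqref{BC}.
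\end{proof}

We turn to existence. Fix $\alpha^\pm\in\Delta$. For a bank with $\alpha_i^-=\alpha_i^+=0$, we put $W_i=0$. This solves its equation in \eqref{Weq} and does not affect the other equations. We may therefore remove such banks, keeping $\mu_0$ unchanged. Under (S), all remaining shares are then positive.

For $R>0$, we consider the approximate problem
\begin{equation}\label{PR}
W\in\big(C^1(\overline D)\cap C^2(D)\big)^N,\quad W_i\ge0,\quad W\text{ solves \eqref{Weq}},\quad\psi_i'(\beta_\pm)=\pm R\alpha_i^\pm.
\end{equation}
For a solution, $s$ ranges over a compact interval $[s_-,s_+]$, and each $\psi_i$ is convex in $s$. Its slopes at the endpoints are
\begin{equation}\label{slopes}
\dot\psi_i(s_\pm)=\pm t_\pm\alpha_i^\pm,\qquad t_\pm:=R\,m(\beta_\pm)>0.
\end{equation}
The equations \eqref{seq} and $\dot x=m$ are unchanged if $m$ is divided by a positive constant, $s$ is multiplied by the same constant, and $s$ is then shifted. By \emph{normalizing at} $x\in\overline D$ we mean arranging in this way that $m(x)=1$ and $s(x)=0$. We then have
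\begin{equation}\label{mcomp}
c\prod_j\Big(\frac{\psi_j(x)}{\psi_j}\Big)^2\le m\le C\prod_j\Big(\frac{\psi_j(x)}{\psi_j}\Big)^2,
\end{equation}
with constants that depend only on $m_0$.

We call $W$ \emph{$\Lambda$-aligned} if there is a point $r\in\overline D$ such that
\[
W_i(y)\ge W_i(x)-\Lambda\quad\text{for all $i$, whenever $x$ lies between $r$ and $y$}.
\]
This means that, up to an error $\Lambda$, all banks push the exchange rate toward the same point. In the next three lemmas, the constants depend neither on $R$ nor on the solution.

\begin{lemma}\label{KO}
Every $\Lambda$-aligned solution of \eqref{PR} satisfies $W_i(x)\le C_\Lambda\operatorname{dist}(x,\partial D)^{-2}$ for all $i$ and $x\in D$.
\end{lemma}

\begin{proof}
By reflection, we may assume that $x\ge r$. We may also assume that $M:=\max_iW_i(x)-\Lambda$ is positive. Normalize at $x$, and consider on $[0,s_+]$ the convex function $\Phi=\sum_i\psi_i/\psi_i(x)$. Each summand is at least $e^{-\Lambda}$. By \eqref{mcomp} and \eqref{seq}, there are constants, depending on $\Lambda$, such that
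\[
m\le C\Phi^{-2}\ \text{ on }[0,s_+],\qquad\ddot\Phi\ge c_1M\ \text{ on }\{\Phi\le2N\}.
\]
Let $s_*$ minimize $\Phi$ over $[0,s_+]$, so that $\Phi(s_*)\le\Phi(0)=N$. Put $h=(2N/(c_1M))^{1/2}$.

If $s\in[0,s_+]$ and $|s-s_*|=h$, then $\Phi(s)-\Phi(s_*)\ge N$. This is clear if $\Phi(s)\ge2N$. Otherwise $\Phi\le2N$ between $s_*$ and $s$, and Taylor's formula gives $\Phi(s)-\Phi(s_*)\ge c_1Mh^2/2=N$. By convexity, $\Phi(s)\ge N|s-s_*|/h$ whenever $|s-s_*|\ge h$. Since also $\Phi\ge Ne^{-\Lambda}$, we obtain
\[
\beta_+-x=\int_0^{s_+}m\,ds\le C\int_0^{s_+}\Phi^{-2}\,ds\le Ch\le CM^{-1/2}.
\]
As $D$ is bounded, the assertion follows.
\end{proof}

\begin{lemma}\label{alignS}
If all $\alpha_i^\pm$ are positive, there is $\Lambda$ such that every solution of \eqref{PR} is $\Lambda$-aligned.
\end{lemma}

\begin{proof}
By reflection, we may assume that $t_+\ge t_-$. For each $i$, choose a minimum point of $\psi_i$. By \eqref{slopes}, it lies in $D$. Let $r$ be the largest of these $N$ points, and let $j$ be a corresponding index. Normalize at $r$. The chosen points then have coordinates $s_i\le s_j=0<s_+$. With $T$ denoting the rescaled value of $t_+$, convexity and \eqref{slopes} give
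\begin{equation}\label{Tbounds}
|\dot\psi_i|\le T\ \text{ on }[s_-,s_+],\qquad\dot\psi_i(s_+)\ge cT.
\end{equation}
Each $\psi_i$ is nonincreasing on $[s_-,s_i]$ and nondecreasing on $[s_i,s_+]$. It therefore suffices to prove that, in the variable $s$,
\begin{equation}\label{goal}
W_i(0)-W_i(s_i)\le C\quad\text{for all }i.
\end{equation}
Write $p_i=\psi_i(0)$, $p=p_j$, $M=1+\log p$, and $h=\min\{s_+,M^{-1/2}\}$.

\emph{Step 1: the numbers $p_i$ are comparable.} On $[0,s_+]$, every factor in \eqref{mcomp} is at most one. Hence $m\le C(p_i/\psi_i)^2$ and
\[
\ddot\psi_i\le Cp_i^4\psi_i^{-3}(1+\log\psi_i)\le Cp_i(1+\log p_i).
\]
We integrate the second bound directly, and we integrate the first one after multiplying by $\dot\psi_i\ge0$. This gives
\[
\dot\psi_i(s_+)\le\dot\psi_i(0)+Cp_i(1+\log p_i)s_+,\qquad\dot\psi_i(s_+)^2\le\dot\psi_i(0)^2+Cp_i^2(1+\log p_i).
\]
Since $\min\{Ms_+,M^{1/2}\}=Mh$, it follows from \eqref{Tbounds} that
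\begin{equation}\label{right}
cT\le\dot\psi_i(0)+Cp_iMh\qquad\text{if }p_i\le p.
\end{equation}
For $i=j$, this says that $T\le CpMh$. If $p_i\le p$, then $\psi_i\le p_i\le p\le\psi_j$ on $[s_i,0]$. By \eqref{seq}, we have $\ddot\psi_i\le C(p_i/p)\ddot\psi_j$ there, and so
\[
\dot\psi_i(0)\le C\frac{p_i}p\,|\dot\psi_j(s_i)|\le C\frac{p_i}p\,T\le Cp_iMh.
\]
Inserting this into \eqref{right}, we obtain
\begin{equation}\label{Tupper}
T\le Cp_iMh\quad\text{for all }i,
\end{equation}
where the case $p_i>p$ follows from the case $i=j$.

As $Mh^2\le1$, we now have $\psi_i\le p_i+Th\le Cp_i$ on $[0,h]$ for all $i$. Hence $m\ge c$ on $[0,h]$, and
\[
T\ge\int_0^h\ddot\psi_i\,ds\ge c\,h\,p_i\log p_i.
\]
Together with \eqref{Tupper}, this yields
\[
p_i\log p_i\le Cp_l(1+\log p)\quad\text{for all }i,l.
\]
Taking $l=j$ shows that $p_i\le Cp$. If $p\le e$, this already proves \eqref{goal}, because $W_i\ge0$. So assume that $p>e$. Then $M\le2\log p$, and taking $i=j$ shows that $p\le Cp_l$ for all $l$.

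\emph{Step 2: the estimate to the left of $r$.} For $s\in[s_-,0]$ with $|s|\le p/T$, we have $\psi_i(s)\le p_i+p\le Cp_i$ for all $i$. For these $s$, therefore, $m\ge c$ and
\[
\ddot\psi_j\ge cp\log p\ge cT^2/p,
\]
where we have used $T\le CpM^{1/2}$ from \eqref{Tupper}. Consequently, $|\dot\psi_j(s)|\ge cT$ whenever $s_-\le s\le-p/T$. Since $\psi_j\ge p$, we get
\[
\psi_j(s)\ge cT|s|\quad\text{for all }s\in[s_-,0].
\]
On $[s_i,0)$, Step~1 gives $\log\psi_i\le\log p_i\le C\log\psi_j$. Hence, by \eqref{seq},
\[
\ddot W_i\le\frac{\ddot\psi_i}{\psi_i}\le C\frac{\ddot\psi_j}{\psi_j}\le C\frac{\ddot\psi_j}{T|s|}.
\]
As $\dot W_i(s_i)=0$, Taylor's formula and \eqref{Tbounds} give
\[
W_i(0)-W_i(s_i)=\int_{s_i}^0|s|\,\ddot W_i\,ds\le\frac CT\int_{s_i}^0\ddot\psi_j\,ds\le C.\qedhere
\]
\end{proof}

When the supports differ, two banks can trade against each other throughout the band. Under (T), a rotation argument bounds the extent of this conflict for convex solutions.

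\begin{lemma}\label{alignT}
Under {\rm(T)}, every solution of \eqref{PR} whose components are convex in $x$ is $(N\pi/4)$-aligned.
\end{lemma}

\begin{proof}
Put $z_i=-W_i'$ and $v_i=W_i''\ge0$. Differentiating \eqref{Weq} and using $m'=2\mu m$, we find
\begin{equation}\label{veq}
(mv_i)'=-mz_i\Big(\ell_i-2\mu_0'+2\sum_{l\ne i}v_l\Big),
\end{equation}
where $\ell_i-2\mu_0'=2(\lambda_i-b')/\sigma^2>0$. The functions $z_i$ are nonincreasing, so $\{x\in D:z_i(x)>0>z_j(x)\}$ is an open interval or empty. On this set, \eqref{veq} shows that $P=mv_i$ and $Q=mv_j$ satisfy
\[
P'<-2z_iQ,\qquad Q'>2|z_j|P.
\]
In particular, $P$ is nonnegative and strictly decreasing on an open interval, and hence positive. The angle $\vartheta=\arctan(Q/P)$ takes values in $[0,\pi/2)$ and satisfies
\[
\vartheta'=\frac{PQ'-QP'}{P^2+Q^2}\ge2\min\{z_i,|z_j|\}.
\]
Writing $z^+$ and $z^-$ for the positive and negative parts, we conclude that
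\[
\int_D\min\{z_i^+,z_j^-\}\,dx\le\frac\pi4\quad\text{for all }i,j.
\]
The continuous function $\max_iz_i^+-\max_jz_j^-$ is nonincreasing. By \eqref{PR}, it is nonnegative at $\beta_-$ and nonpositive at $\beta_+$, so it has a zero $r$. To the left of $r$, we have $z_j^-\le\sum_i\min\{z_i^+,z_j^-\}$. For $y\le x\le r$, this gives
\[
W_j(x)-W_j(y)\le\int_{\beta_-}^rz_j^-\le\frac{N\pi}4.
\]
The argument to the right of $r$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
We use the Leray--Schauder principle in the following form, which is a consequence of the homotopy invariance of the fixed point index \cite[Theorem~11.1]{Amann}. Let $\mathcal C$ be a closed convex subset of a Banach space with $0\in\mathcal C$. Let $\mathcal T:\mathcal C\times[0,n]\to\mathcal C$ be continuous, map bounded sets to relatively compact sets, and satisfy $\mathcal T(\cdot,0)=0$. If the fixed points of all the maps $\mathcal T(\cdot,R)$ form a bounded set, then $\mathcal T(\cdot,n)$ has a fixed point.

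If (S) holds, let $\mathcal C=C^1(\overline D)^N$. Otherwise (T) holds, and we let $\mathcal C$ be the cone of those elements of $C^1(\overline D)^N$ whose components are convex. Fix $n\in\mathbb N$.

\emph{Step 1: the map $\mathcal T$.} Given $\overline W\in\mathcal C$ and $R\in[0,n]$, form $\mu$ and $m$ from $\overline W$ as in Proposition~\ref{trafo}. Let $g(y)=y\log y$ for $y\ge1$ and $g(y)=y-1$ for $y<1$. For each $i$, consider the problem
\[
(m\psi_i')'=\ell_i\,m\,g(\psi_i)\ \text{ in }D,\qquad\psi_i'(\beta_\pm)=\pm R\alpha_i^\pm.
\]
Its weak form is
\[
\int_Dm\big(\psi_i'\varphi'+\ell_ig(\psi_i)\varphi\big)\,dx=R\sum_\pm\alpha_i^\pm m(\beta_\pm)\varphi(\beta_\pm),\qquad\varphi\in H^1(D).
\]
Since $g'\ge1$, this is the Euler equation of a strictly convex coercive functional on $H^1(D)$, so it has a unique solution. Taking $\varphi=(1-\psi_i)^+$ shows that $\psi_i\ge1$. We define $\mathcal T(\overline W,R)=(\log\psi_i)_{i\le N}$ and note that $\mathcal T(\cdot,0)=0$.

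If $\overline W$ ranges over a bounded set, then $m$, $1/m$, and $\mu$ are uniformly bounded. Taking $\varphi=\psi_i-1$ then bounds $\psi_i$ in $H^1(D)$, and hence uniformly. The equation and the boundary conditions in turn bound $\psi_i'$ and $\psi_i''$ uniformly. Thus $\mathcal T$ maps bounded sets to relatively compact sets. Its continuity follows from this compactness and from the uniqueness of $\psi_i$.

In the case of the cone, we must also check that $z=-(\log\psi_i)'$ is nonincreasing. Bernstein polynomials preserve convexity and converge in $C^1$, so by continuity we may assume that $\overline W$ is smooth. Then
\[
z''=2(z-\mu)z'+(\ell_i-2\mu')z,\qquad\ell_i-2\mu'\ge\ell_i-2\mu_0'>0.
\]
Hence $z$ has neither a positive local maximum nor a negative local minimum in $D$. Moreover, $z(\beta_-)\ge0\ge z(\beta_+)$. Suppose that $x<y$ and $z(x)<z(y)$. If $z(y)>0$, then $z$ has a positive maximum in $(x,\beta_+)$. If $z(y)\le0$, then $z$ has a negative minimum in $(\beta_-,y)$. Both are impossible, and so $\mathcal T$ takes values in $\mathcal C$.

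\emph{Step 2: solution of the approximate problem.} A fixed point of $\mathcal T(\cdot,R)$ with $0<R\le n$ solves \eqref{PR}. By Lemmas~\ref{KO}--\ref{alignT},
\begin{equation}\label{local}
0\le W_i(x)\le C\operatorname{dist}(x,\partial D)^{-2},
\end{equation}
with $C$ independent of $R$ and $n$. From now on, $m$ and $s$ are as in Proposition~\ref{trafo}, without rescaling. By \eqref{slopes}, the function $F_i=m\psi_i'$ has a zero in $\overline D$. Since all $\psi_j\ge1$, the estimate \eqref{flux} gives
\begin{equation}\label{flux2}
|F_i|+|F_i'|\le C,
\end{equation}
again independently of $R$ and $n$.

By \eqref{local}, there is $C_0$ such that $\psi_i(x_0)\le C_0$ for all $i$. By convexity and \eqref{slopes}, we have $\psi_i\le C_0+t_+s$ for $s\in[0,s_+]$. Suppose that $\psi_i(\beta_+)>C_0+1$ for some $i$. Then $s_+>1/t_+$, and $m\ge c$ on $[0,1/t_+]$. Thus $\beta_+-x_0\ge c/t_+$, which gives $n\,m(\beta_+)\ge t_+\ge c$ and hence $\prod_j\psi_j(\beta_+)^2\le Cn$. In either case, the values $\psi_i(\beta_+)$ are bounded in terms of $n$. The same holds at $\beta_-$ and, by convexity in $s$, on all of $\overline D$. By \eqref{flux2}, the derivatives $W_i'=F_i/(m\psi_i)$ are then bounded in terms of $n$ as well. The Leray--Schauder principle now provides a fixed point $W^n$ of $\mathcal T(\cdot,n)$.

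\emph{Step 3: passage to the limit.} By \eqref{local} and \eqref{flux2}, the functions $W_i^n$ and $(W_i^n)'=F_i^n/(m^n\psi_i^n)$ are locally bounded, uniformly in $n$. Along a subsequence, $F_i^n\to F_i$ uniformly on $\overline D$ and $W^n\to W$ locally uniformly in $D$, and hence locally in $C^1$. The limit is nonnegative and satisfies $F_i=m\psi_i'$ and the integrated form of \eqref{psieq}. It is therefore a classical solution of \eqref{Weq}.

Put $\Psi_n=\sum_i\psi_i^n$. By \eqref{flux2}, we have $|\Psi_n'|\le C/m^n\le C\Psi_n^{2N}$, so the functions $\Psi_n^{1-2N}$ are uniformly Lipschitz on $\overline D$. Also
\[
n\,m^n(\beta_\pm)=\sum_i|F_i^n(\beta_\pm)|\le C,
\]
which implies $\Psi_n(\beta_\pm)\to\infty$. In the limit, we obtain $(\sum_i\psi_i(x))^{1-2N}\le C\operatorname{dist}(x,\partial D)$. Hence \eqref{BC} holds, and by part (a) we have found an equilibrium. Finally, \eqref{slopes} and the uniform convergence of $F_i^n$ show that the vectors $(A_i^\pm)_i$ are multiples of $\alpha^\pm$. By Lemma~\ref{structure}, they are nonzero, and the shares of the equilibrium are $\alpha^\pm$.
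\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(d)]
Problem \eqref{single} is the normalized problem of one bank with trend $\sigma^2\mu_0$ and $a_1=0$. It has a solution by (c). By (a), every solution equals the infimum of the normalized cost over all deviations. For one bank, the set of deviations does not depend on the profile. Hence the solution $W^*$ is unique, and it is the value function of the one-bank problem.

Substitution shows that $W_i=W^*/(2k-1)$ for $i\in K$ and $W_i=0$ for $i\notin K$ solves \eqref{Weq}. Its shares are uniform on $K$. Conversely, consider any equilibrium with these shares. For $i\notin K$, the convex function $\psi_i$ has limiting slopes $A_i^\pm=0$. So it is constant, and $W_i=0$ by \eqref{seq}. For $i,j\in K$, we have $A_i^\pm=A_j^\pm$, and hence $\psi_i-\psi_j=o(|s|)$ as $|s|\to\infty$. By \eqref{seq}, $\ddot\psi_i>\ddot\psi_j$ wherever $\psi_i>\psi_j$. Therefore $(\psi_i-\psi_j)^+$ is convex and of sublinear growth, hence constant, and the constant must be zero. Thus all $W_i$ with $i\in K$ coincide. It follows that $(2k-1)W_i$ solves \eqref{single} and equals $W^*$.

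To prove \eqref{welfare}, take any equilibrium and put $S=\sum_iW_i$ and $U=(2-1/N)S$. Summing \eqref{Weq} over $i$ gives
\[
U''+2\mu_0U'-(U')^2-\frac{2\lambda}{\sigma^2}U=-q,\qquad q:=\Big(2-\frac1N\Big)\sum_i\Big(W_i'-\frac{S'}N\Big)^2\ge0.
\]
We apply \eqref{ito} in the one-bank problem, with $f=U$ and the feedback $\nu=-U'(Y)$:
\[
U(x)=\E\big[e^{-\lambda\tau}U(Y(\tau))\big]+\frac{\sigma^2}2\,\E\bigg[\int_0^\tau e^{-\lambda t}\big(\nu^2+q(Y)\big)\,dt\bigg].
\]
As in the admissibility proof of \cite{NSWX}, this implies $\E[e^{-\lambda\tau}]\le U(x)/\min_{\partial I}U\to0$ as $I\uparrow D$. So $Y$ never leaves $D$, and the normalized cost of $\nu$ is at least $W^*(x)$. Therefore
\[
U(x)\ge W^*(x)+\frac{\sigma^2}2\,\E\bigg[\int_0^\infty e^{-\lambda t}q(Y(t))\,dt\bigg],
\]
which proves \eqref{welfare}. If equality holds at some $x$, then the continuous function $q$ vanishes on $D$, because $Y$ visits every open subinterval with positive probability. All $W_i'$ then coincide, and by \eqref{Weq} so do all $W_i$. As before, this gives $W_i=W^*/(2N-1)$. The converse is immediate.
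\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ABCCV} R.~A\"id, M.~Basei, G.~Callegaro, L.~Campi, and T.~Vargiolu. Nonzero-sum stochastic differential games with impulse controls: a verification theorem with applications. \emph{Math. Oper. Res.}, 45:205--232, 2020.

\bibitem{Amann} H.~Amann. Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. \emph{SIAM Rev.}, 18:620--709, 1976.

\bibitem{AT} S.~N. Armstrong and H.~V. Tran. Viscosity solutions of general viscous Hamilton--Jacobi equations. \emph{Math. Ann.}, 361:647--687, 2015.

\bibitem{BF} A.~Bensoussan and J.~Frehse. Stochastic games for $N$ players. \emph{J. Optim. Theory Appl.}, 105:543--565, 2000.

\bibitem{Cao} D.~Cao. Racing under uncertainty: boundary value problem approach. \emph{J. Econom. Theory}, 151:508--527, 2014.

\bibitem{Day} M.~Day. On a stochastic control problem with exit constraints. \emph{Appl. Math. Optim.}, 6:181--188, 1980.

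\bibitem{DE} T.~De~Angelis and E.~Ekstr\"om. A class of stochastic control problems with state constraints. arXiv:2603.04880, 2026.

\bibitem{FV} G.~Ferrari and T.~Vargiolu. On the singular control of exchange rates. \emph{Ann. Oper. Res.}, 292:795--832, 2020. arXiv:1712.02164.

\bibitem{Georgiadis} G.~Georgiadis. Projects and team dynamics. \emph{Rev. Econ. Stud.}, 82:187--218, 2015.

\bibitem{KS} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. I. The model problem. \emph{Math. Ann.}, 283:583--630, 1989.

\bibitem{LT} M.~Lise and N.~Touzi. Singular backward SDEs for optimal control with state constraints. arXiv:2609.31487, 2026.

\bibitem{NSWX} E.~Neuman, A.~Schied, C.~Weng, and X.~Xue. A central bank strategy for defending a currency peg. \emph{Systems Control Lett.}, 144:104761, 2020. arXiv:2008.00470.

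\bibitem{PV} A.~Porretta and L.~V\'eron. Asymptotic behaviour of the gradient of large solutions to some nonlinear elliptic equations. \emph{Adv. Nonlinear Stud.}, 6:351--378, 2006.

\bibitem{Rosen} J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33:520--534, 1965.

\bibitem{Sardarli} M.~Sardarli. The ergodic mean field game system for a type of state constraint condition. arXiv:2101.10564, 2021.

\bibitem{Zvonkin} A.~K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR-Sb.}, 22:129--149, 1974.

\end{thebibliography}

\end{document}
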